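# The Price of Learnability in Semantic Communication: Every Rational Exponent from 1/4 to 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantic receiver that does not know the meaning distribution must learn it from the messages it receives. Lahoud and Khawam bounded the resulting distortion gap by $O(T^{-1/2})$ after $T$ observations, provided the effective transmission matrix has full column rank. They also observed that good immediate performance can conflict with learnability. This paper determines all the rates that this conflict can produce. We define the price of learnability as the least sum, over encoders and receivers, of the immediate loss and the worst-case distortion gap. For every finite system, the price is either zero or $\Theta(T^{-\alpha})$, where $\alpha$ is $0$ or a rational number in $[1/4,1/2]$. Every rational number in this interval occurs, even on an invertible channel. We also give a necessary and sufficient condition for the price to vanish, and exhibit systems in which the optimal rate requires ill-conditioned encoders.

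## I. Introduction

Semantic communication measures success by the distortion between an intended meaning and its reconstruction [1]. The best decoder depends on the meaning distribution, which varies between users and is often unknown. Lahoud and Khawam [2] considered a receiver that learns this distribution from $T$ outputs of a known encoder $U$ and channel $C$. With $N$ meanings and $M$ messages, they proved that the distribution is identifiable exactly when $\operatorname{rank}(CU)=N$. For distortions in $[0,1]$, they bounded the expected gap to an informed decoder by

$$\frac{\sqrt{NM}}{\sigma_{\min}(CU)\sqrt T}.\tag{1}$$

Their main design conclusion is a qualitative trade-off. An encoder with low immediate distortion may be singular, and improving its conditioning may cost distortion. How small can the two losses be made together, by any encoder and any learning rule?

We determine the possible answers. Unless the task is trivial or impossible, making both losses at most $\epsilon$ takes $\Theta(\epsilon^{-\beta})$ observations, and **the attainable values of $\beta$ are exactly the rational numbers in $[2,4]$**. The exponent $2$ suggested by (1) is only the best case. In our constructions, (1) applied to the right encoder has the optimal order, so no other estimator improves on it. A second family of systems shows where the approach of [2] can be improved: every encoder is rank deficient, yet both losses can be driven to zero.

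## II. Related Work

For a fixed encoder, the receiver faces an empirical Bayes problem in the sense of Robbins [3]. With finite alphabets and linearly independent output distributions, regret of order $T^{-1/2}$ is classical in compound decisions [4] and discrete denoising [5]. Matching lower bounds for denoising appear in [6]. Recent work treats unknown channels [7], and fixed encoders whose decoders are given the true source law [8]. These works do not choose the encoder for the sake of learning. The tension identified in [2] has an antecedent in channel-optimized quantization, where optimal encoders can leave messages unused [9].

Donoho and Liu [10] and Polyanskiy and Wu [11] showed that two-point moduli characterize the minimax estimation of linear functionals. Foster et al. [12] developed a related measure for decision making. Our Theorem 1 follows this approach for the distortion gap, with constants that are uniform over encoders. The perturbation in Theorem 2 is a form of forced exploration, and the encoder in Theorem 5 imitates the Poisson identity behind Robbins's formula [3].

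The closest classification concerns finite partial monitoring games, which have only four regret rates [13]. Lattimore [14] obtained a continuum of exponents with infinitely many outcomes, and the exponent $4/7$ for a finite game under Rustichini's regret. Those results concern interactive games with different objectives. To our knowledge, the rates of the trade-off in [2] have not previously been classified.

## III. System Model

### A. Sequential Transmission Model

Meanings $w\in\{1,\dots,N\}$ are drawn independently from an unknown prior $p$. The encoder $U\in\mathbb R^{M\times N}$ and the channel $C\in\mathbb R^{M\times M}$ are column-stochastic, with entries $u(s|w)$ and $c(y|s)$. Each output has distribution $Ap$, where $A=CU$.

A decoder $V$ maps an output, possibly at random, to one of $K$ reconstructions $r$. Given a distortion measure $d(w,r)\in[0,1]$, let $D(p,U,V)$ be the expected distortion. An informed receiver attains

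$$D^*(p,U)=\sum_y\min_r\sum_w p(w)A(y|w)d(w,r).$$

This function is concave and piecewise linear in $p$, and Lipschitz in $(p,U)$.

### B. Distribution Learning Problem

The receiver chooses a decoder $\hat V$ from $T$ outputs. The minimax version of the distortion gap of [2] is

$$G_T(U)=\inf_{\hat V}\ \sup_p\ \mathbb E\big[D(p,U,\hat V)-D^*(p,U)\big].$$

### C. Performance Metrics

*Immediate loss.* Before any observation, performance is assessed on a nonempty polytope $\mathcal P$ of design priors:

$$F(U)=\min_V\max_{p\in\mathcal P}D(p,U,V),\qquad L(U)=F(U)-\min_{U'}F(U').$$

The two main choices of $\mathcal P$ are the set of all priors and a single nominal prior.

*Price of learnability.* We formalize the trade-off as

$$\Pi_T=\inf_U\,[L(U)+G_T(U)].$$

If $\Pi_T$ has order $T^{-\alpha}$ with $\alpha>0$, then $\Theta(\epsilon^{-1/\alpha})$ observations are necessary and sufficient to make both terms at most $\epsilon$.

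### D. Key Assumptions

1. The receiver knows $U$, $C$ and $d$.
2. The encoder may be designed for the horizon $T$. As in [2], it is memoryless and stays fixed during transmission.
3. All alphabets are finite. As permitted in [1], the reconstruction set may differ from the meaning set.

A *system* is a triple $(C,d,\mathcal P)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the system. Unmarked norms are Euclidean or spectral.

## IV. Theory of the Price of Learnability

### A. Minimax Distortion Gap

We first need a two-sided replacement for (1) that remains valid near singular encoders. For priors $p,p'$, define

$$J_U(p,p')=D^*\!\Big(\frac{p+p'}2,U\Big)-\frac{D^*(p,U)+D^*(p',U)}2,\qquad H_U(p,p')=\big\|\sqrt{Ap}-\sqrt{Ap'}\big\|.$$

The first quantity is the cost of serving both priors with one decoder. The second measures how distinguishable they are. We always have

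$$0\le J_U(p,p')\lesssim\|p-p'\|,\qquad \|A(p-p')\|\le 2H_U(p,p').\tag{2}$$

If $C$ has positive entries, then also $H_U(p,p')\lesssim\|A(p-p')\|$. Put

$$\Gamma_T(U)=\max_{p,p'}\frac{J_U(p,p')}{1+\sqrt T\,H_U(p,p')}.$$

**Theorem 1 (Two-Point Formula).** *For every system, encoder and $T\ge1$,*

$$\frac{\Gamma_T(U)}{6MK}\le G_T(U)\le108NM^2\,\Gamma_T(U).$$

*Proof.* See Appendix A.

### B. Fundamental Learnability

The receiver need not identify directions of the prior that leave its decisions unaffected. The following condition says that the channel has enough dimensions for all the others.

**Theorem 2 (Necessary and Sufficient Condition for Vanishing Price).** *The following are equivalent.*

1. $\Pi_T\to0$.
2. *There are an encoder $U_*$ with $L(U_*)=0$ and a subspace $\mathcal Z\subseteq\ker(CU_*)$ with $\dim\mathcal Z\ge N-\operatorname{rank}C$, such that $J_{U_*}(p,p')=0$ whenever $p-p'\in\mathcal Z$.*
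3. $\Pi_T=O(T^{-1/4})$.

*Proof.* See Appendix B.

If some encoder satisfies the rank condition of [2], then $\operatorname{rank}C\ge N$ and condition 2 holds with $\mathcal Z=\{0\}$. The theorem also shows that a price which tends to zero cannot do so more slowly than $T^{-1/4}$.

### C. Convergence Analysis

The next two theorems are our main result.

**Theorem 3 (Classification of Rates).** *For every system, either $\Pi_T=0$ for all $T$, or*

$$\Pi_T\asymp T^{-\alpha}\quad\text{for some }\alpha\in\{0\}\cup\big(\mathbb Q\cap[\tfrac14,\tfrac12]\big).$$

*Proof.* For $0<\delta\le1$, define

$$\pi(\delta)=\min_U\Big[L(U)+\max_{p,p'}\frac{\delta\,J_U(p,p')}{\delta+H_U(p,p')}\Big].$$

The extrema are attained by compactness. Theorem 1 gives $\Pi_T\asymp\pi(T^{-1/2})$.

If $\pi(1)=0$, some encoder has $L(U)=0$ and $J_U\equiv0$, so $\Pi_T=0$ for all $T$. Otherwise,

$$0<\delta\,\pi(1)\le\pi(\delta)\le2.$$

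The function $\pi$ is built from arithmetic operations, square roots and extrema over polytopes. It is therefore semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function is asymptotic, as $\delta\downarrow0$, to a positive constant times a rational power of $\delta$ [15]. Hence $\Pi_T\asymp T^{-\alpha}$ with $\alpha\in\mathbb Q\cap[0,1/2]$. Theorem 2 excludes $0<\alpha<1/4$. ∎

With two meanings and Hamming distortion, a noiseless binary channel has zero price, and a channel with identical columns has $\alpha=0$. All the remaining possibilities occur as well.

**Theorem 4 (Every Rational Exponent Occurs).** *For each rational $\alpha\in[1/4,1/2]$, there is a system with $\Pi_T\asymp T^{-\alpha}$ in which $M=N$, the channel is invertible with positive entries, and $\mathcal P$ is the set of all priors.*

*Proof.* See Appendix C.

For integers $a\ge1$ and $b\ge0$, the construction has

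$$N=5+b(a+1),\qquad \alpha=\frac{a+b}{4a+2b}.$$

It combines two effects:

- Meanings form blocks. Within a block, two priors are distinguished only through a product of small encoding probabilities.
- The decoder can offset the cost of these probabilities by passing a smaller cost to the next block. Only the last cost appears in the immediate loss.

The lower bound shows that every encoder with small immediate loss leaves at least one block hard to learn.

### D. Special Cases and Design Guidelines

We next consider a binary decision whose stakes depend on the meaning. Let $N>M\ge3$, let $\mathcal P$ consist of the uniform prior, and take the symmetric channel

$$C=(1-\xi)I+\frac\xi M\mathbf 1\mathbf 1^{\mathsf T},\qquad0<\xi\le\frac1N.$$

The reconstructions are $0$ and $1$. Set $d(1,0)=0$ and $d(1,1)=1$. For $w\ge2$, set $d(w,0)=w/N$ and $d(w,1)=0$.

**Theorem 5 (Ill-Conditioning Can Be Necessary).** *For this system,*

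$$\Pi_T\asymp T^{-\frac{M-2}{2M-2}}.$$

*For any sequence of encoders $U_T$ attaining this order, the singular values in decreasing order satisfy*

$$\sigma_j(CU_T)=O\big(T^{-\frac{j-2}{2M-2}}\big),\qquad2\le j\le M,$$

*with constants that may depend on the sequence.*

*Proof.* See Appendix D.

Since $N>M$, no encoder here is learnable in the sense of [2]. Each distinction that an encoder transmits creates a further statistic of the prior that an informed receiver can exploit. To keep the gap small, the encoder must transmit successive distinctions more and more weakly. The advice to prefer well-conditioned encoders therefore does not extend to the distortion gap of rank-deficient systems.

## V. Numerical Illustration

Table I evaluates the rates proved above for some small systems. No simulation is involved.

**Table I. Observations needed to make both losses at most $\epsilon$**

| System | $N$ | $M$ | $\alpha$ | Order of $T$ |
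|---|---|---|---|---|
| Theorem 4, $(a,b)=(1,0)$ | 5 | 5 | $1/4$ | $\epsilon^{-4}$ |
| Theorem 4, $(a,b)=(2,1)$ | 8 | 8 | $3/10$ | $\epsilon^{-10/3}$ |
| Theorem 4, $(a,b)=(2,3)$ | 14 | 14 | $5/14$ | $\epsilon^{-14/5}$ |
| Theorem 5 | any $N>5$ | 5 | $3/8$ | $\epsilon^{-8/3}$ |

## VI. Conclusion

A nonzero price of learnability that tends to zero has a rational exponent between $1/4$ and $1/2$, and no further restriction holds in general. Full rank of the channel guarantees only the exponent $1/4$, and it is not necessary for the price to vanish.

Our constants depend on the system, and time-varying encoders are outside the model. For a single design prior, the classification applies and Theorem 5 supplies infinitely many exponents. We have not determined whether every rational exponent occurs in that subclass.

## References

[1] Y. Shao, Q. Cao, and D. Gündüz, "A theory of semantic communication," *IEEE Trans. Mobile Comput.*, vol. 23, 2024.

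[2] S. Lahoud and K. Khawam, "Semantic communication with distribution learning through sequential observations," arXiv:2508.10350, 2025.

[3] H. Robbins, "An empirical Bayes approach to statistics," *Proc. Third Berkeley Symp.*, 1956.

[4] J. Van Ryzin, "The compound decision problem with $m\times n$ finite loss matrix," *Ann. Math. Statist.*, vol. 37, 1966.

[5] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[6] K. Viswanathan and E. Ordentlich, "Lower limits of discrete universal denoising," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[7] M. Frey, J. H. Manton, and J. Zhu, "Universal denoising without channel knowledge," arXiv:2607.28948, 2026.

[8] S. R. Khosravirad, A. Alkhateeb, and I. van de Voorde, "Generative decompression: Optimal lossy decoding against distribution mismatch," arXiv:2602.03505, 2026.

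[9] N. Farvardin and V. Vaishampayan, "Optimal quantizer design for noisy channels: An approach to combined source-channel coding," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[10] D. Donoho and R. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, 1991.

[11] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[12] D. J. Foster, S. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487.

[13] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári, "Partial monitoring: Classification, regret bounds, and algorithms," *Math. Oper. Res.*, vol. 39, 2014.

[14] T. Lattimore, "Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret," arXiv:2202.10997.

[15] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

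[16] P. C. Hammer, "The centroid of a convex body," *Proc. Amer. Math. Soc.*, vol. 2, 1951.

[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

## Appendix A: Proof of Theorem 1

We omit $U$ from the notation and assume $N\ge2$, since $N=1$ is trivial.

**Lower bound.** Fix $p,p'$ with $J=J(p,p')>0$. Write $H=H(p,p')$ and $p_t=(1-t)p+tp'$. The function $t\mapsto D^*(p_t)$ equals an affine function minus $\sum_k m_k|t-t_k|$, where $m_k>0$, $t_k\in(0,1)$, and there are at most $MK$ terms.

With $\mu_k=\min(t_k,1-t_k)$, we have $J=\sum_km_k\mu_k$. Choose $k$ with $m_k\mu_k\ge J/(MK)$. For $0<\theta\le1$, the priors $p^\pm=p_{t_k\pm\theta\mu_k}$ satisfy

$$J(p^-,p^+)\ge\theta J/(MK).$$

Let $q,q',q^\pm$ be the corresponding output distributions. Since $q^++q^-\ge2\mu_k(q+q')$,

$$H(p^-,p^+)^2\le\sum_y\frac{(q_y^+-q_y^-)^2}{q_y^++q_y^-}\le2\theta^2\mu_k\sum_y\frac{(q_y-q_y')^2}{q_y+q'_y}\le2\theta^2H^2,$$

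where $0/0=0$. Take $\theta=1/(3+3\sqrt TH)$. The total variation distance between the two laws of the sample is then at most $\sqrt T\,H(p^-,p^+)\le1/2$.

For every decoder, the gaps at $p^-$ and $p^+$ sum to at least $2J(p^-,p^+)$. Integrating against the minimum of the two sample laws gives

$$G_T\ge\tfrac12J(p^-,p^+)\ge\frac{J}{6MK(1+\sqrt TH)}.$$

**Upper bound.** Let $\hat q$ be the empirical output distribution, and put

$$\psi(p)=1+T\big\|\sqrt{Ap}-\sqrt{\hat q}\big\|^2.$$

This function is continuous and convex. The triangle inequality gives $J(p,p')\le\Gamma_T[\psi(p)+\psi(p')]$.

Let $p^\circ$ minimize $\psi$, with value $m\ge1$. The set $B=\{p:\psi(p)\le2m\}$ is a convex body of dimension $N-1$. The receiver uses an optimal decoder $\hat V$ for the centroid $\bar p$ of $B$. Its gap $f(p)=D(p,\hat V)-D^*(p)$ is nonnegative and vanishes at $\bar p$.

On any segment, the excess of a concave function over its chord is at most twice the excess at the midpoint. Hence, for $t\in[0,1]$,

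$$tf(p)\le f\big(tp+(1-t)p'\big)+2\Gamma_T[\psi(p)+\psi(p')].\tag{3}$$

For each $p\in B$, the centroid theorem [16] provides $p'\in B$ with $\bar p=p/N+(1-1/N)p'$. Thus (3) gives $f\le8N\Gamma_Tm$ on $B$.

For an arbitrary prior $p$, take $t=m/\psi(p)$ and $p'=p^\circ$. Their mixture lies in $B$ by convexity of $\psi$, so (3) yields

$$f(p)\le12N\Gamma_T\,\psi(p)^2.$$

At the true prior, $\psi(p)-1$ is a sum of $M$ terms $(\sqrt X-\sqrt\lambda)^2$, where $X$ is binomial with mean $\lambda$. Each term has second moment at most $4$:

- If $\lambda\ge1$, the term is at most $(X-\lambda)^2/\lambda$, and $\mathbb E(X-\lambda)^4\le3\lambda^2+\lambda$.
- If $\lambda<1$, the term is at most $|X-\lambda|$, and $\mathbb E(X-\lambda)^2\le1$.

Minkowski's inequality gives $\mathbb E\psi(p)^2\le(1+2M)^2\le9M^2$. ∎

## Appendix B: Proof of Theorem 2

Condition 3 clearly implies condition 1. Below we use that vectors in the kernel of a column-stochastic matrix have coordinate sum zero.

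**Necessity (1 ⇒ 2).** If $\operatorname{rank}C\ge N$, take any minimizer of $L$ and $\mathcal Z=\{0\}$. Otherwise, Theorem 1 provides encoders $U_T$ with $L(U_T)+\Gamma_T(U_T)\to0$. Choose subspaces $\mathcal Z_T\subseteq\ker(CU_T)$ of dimension $N-\operatorname{rank}C$. Along a subsequence, $U_T\to U_*$ and $\mathcal Z_T\to\mathcal Z$. Then $L(U_*)=0$ and $\mathcal Z\subseteq\ker(CU_*)$.

Suppose $p$ and $p+z$ are strictly positive priors with $z\in\mathcal Z$. Choose $z_T\in\mathcal Z_T$ tending to $z$. For large $T$, the vector $p+z_T$ is a prior with the same output distribution as $p$ under $U_T$. Therefore

$$J_{U_*}(p,p+z)=\lim J_{U_T}(p,p+z_T)\le\lim\Gamma_T(U_T)=0.$$

Mixing with the uniform prior and using continuity extends this to all priors.

**Sufficiency (2 ⇒ 3).** Write $A_*=CU_*$ and $\mathcal Y=\ker A_*\cap\mathcal Z^\perp$. Then

$$k:=\dim\mathcal Y\le\operatorname{rank}C-\operatorname{rank}A_*.$$

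Choose $x_1,\dots,x_k$ such that the vectors $Cx_i$ are independent modulo the range of $A_*$. Subtracting multiples of a column of $U_*$, we may assume that each $x_i$ has coordinate sum zero.

Let $E$ map a basis of $\mathcal Y$ to these vectors and vanish on $\mathcal Y^\perp$. Rescale $E$ so that its entries have magnitude at most $1/M$. For $0<\epsilon<1$,

$$U_\epsilon=(1-\epsilon)U_*+\epsilon\big(\mathbf 1\mathbf 1^{\mathsf T}/M+E\big)$$

is an encoder with $L(U_\epsilon)\lesssim\epsilon$.

Decompose $v=z+v_1+v_2$, with $z\in\mathcal Z$, $v_1\perp\ker A_*$ and $v_2\in\mathcal Y$. Then

$$CU_\epsilon v=A_*v_1+\epsilon CEv_2+O(\epsilon\|v_1\|).$$

The map $(v_1,v_2)\mapsto A_*v_1+CEv_2$ is injective. For small $\epsilon$, it follows that

$$\|CU_\epsilon v\|\gtrsim\epsilon\operatorname{dist}(v,\mathcal Z).$$

Hoffman's bound [17] states that the distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining constraints. Apply it to the pairs of priors whose difference lies in $\mathcal Z$. Since $J_{U_*}$ is Lipschitz and vanishes on this polyhedron, (2) gives

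$$J_{U_\epsilon}(p,p')\lesssim\epsilon+\operatorname{dist}(p-p',\mathcal Z)\lesssim\epsilon+H_{U_\epsilon}(p,p')/\epsilon.$$

By Theorem 1, $\Pi_T\lesssim\epsilon+1/(\epsilon\sqrt T)$. Take $\epsilon=T^{-1/4}$. ∎

## Appendix C: Proof of Theorem 4

For $\alpha=1/2$, take a binary symmetric channel with crossover probability $1/4$ and Hamming distortion. Every encoder has distortion at least $1/4$ at the uniform prior. The identity encoder therefore has $L=0$, and (2) gives it $\Gamma_T\lesssim T^{-1/2}$. For every encoder, the two point masses have $J\ge1/4$, so $\Gamma_T\gtrsim T^{-1/2}$.

Every other required exponent can be written as

$$\alpha=\frac{\rho}{2+2\rho},\qquad\rho=1+\frac ba,$$

with integers $a\ge1$ and $b\ge0$. We construct a real-valued $d$. An increasing affine map brings it into $[0,1]$ and only multiplies $\Pi_T$ by a constant.

**Alphabets and channel.** Let $M=N=5+b(a+1)$. Meanings, messages and outputs are numbered $1,\dots,M$. Set

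$$c(y|s)=y^s/Z_s,\qquad Z_s=\sum_{y=1}^My^s.$$

This is a rescaled Vandermonde matrix, so it is invertible.

Call meanings $1$ and $M$ the *anchors*, and meaning $2$ the *terminal*. Split $3,\dots,M-1$ into consecutive blocks $i=0,\dots,b$. Block $i$ consists of a *head* followed by $a_i$ *links*, where $a_0=1$ and $a_i=a$ for $i\ge1$.

The reconstructions are the pairs $(k,\omega)\in\{1,\dots,M\}\times\{\pm1\}$ and one extra symbol $\star$. A decoder is *regular* if it maps each output $y$ to $(y,\omega)$ with a possibly random sign. It is described by the means $x_y\in[-1,1]$ of these signs. Define

$$X_0=M+1+\sum_yx_y,\qquad X_i=\sum_y(-y)^{-i}x_y\quad(1\le i\le b+1).$$

Note that $1\le X_0\le2M+1$.

**Distortion measure.** Let

$$z_k=\frac{c(k|M)-c(k|1)}{c(k|M)+c(k|1)},$$

which is strictly increasing in $k$. For the anchors, set

$$d(1,(k,\omega))=(z_k+1)^2-\kappa_-,\qquad d(M,(k,\omega))=(z_k-1)^2-\kappa_+.$$

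Choose $\kappa_\pm$ so that each anchor $w$ has expected distortion zero when it sends message $w$ to a regular decoder.

For every other meaning, set $d(w,(k,\omega))=g_w(k)+\omega f_w(k)$. For a head, $f_w=0$. For a link in block $i$,

$$f_w(k)=k^{-w}(-k)^{-i}.$$

The terminal uses the same formula with $i=b+1$. Under a regular decoder, sending $s$ for meaning $w$ then costs

$$\ell(w,s)=\frac1{Z_s}\sum_yy^s\big(g_w(y)+x_yf_w(y)\big).$$

Since $C$ is invertible, the choice of $g_w$ prescribes the constant term of $\ell(w,s)$ independently for each $s$. We choose it so that, for all $x\in[-1,1]^M$,

$$\begin{aligned}
&\text{head:}&&\ell(w,w)=0,\\
&\text{link in block }i\text{:}&&\ell(w,w)=X_i/Z_w,\qquad\ell(w,w-1)=-X_{i+1}/Z_{w-1},\\
&\text{terminal:}&&\ell(2,2)=X_{b+1}/Z_2,
\end{aligned}\tag{4}$$

and every message not listed in (4) costs at least $1$. The terms linear in $x$ agree with (4) by the definition of $f_w$.

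Finally, make $d(w,\star)$ the strictly smallest entry of its row if $w$ is a head, and the strictly largest entry otherwise.

**Step 1: The anchors force a nearly regular decoder.** Suppose that the anchors $1$ and $M$ send fixed messages $s_-$ and $s_+$ to a deterministic decoder. We claim that their expected distortions have a nonnegative sum, which is zero only if $(s_-,s_+)=(1,M)$ and the decoder is regular.

Using $\star$ strictly increases this sum, so consider the relaxation

$$B(s_-,s_+)=\min_{r\in\mathbb R^M}\sum_y\big[c(y|s_-)(r_y+1)^2+c(y|s_+)(r_y-1)^2\big].$$

Its unique minimizer is

$$r_y=\frac{c(y|s_+)-c(y|s_-)}{c(y|s_+)+c(y|s_-)}.$$

The function $B$ is symmetric, $B(s,s)=2$, and $B(1,M)=\kappa_-+\kappa_+<2$.

If $s_-<s_+$, then $r_y$ lies in $(-1,1)$ and increases strictly with $y$. The channel has strictly monotone likelihood ratios, so the mean of a strictly increasing function of $y$ increases strictly with $s$. Keeping $r$ fixed and replacing $(s_-,s_+)$ by $(1,M)$ therefore lowers the objective strictly, unless the pair already equals $(1,M)$. Thus $B$ is minimized only at $(1,M)$ and $(M,1)$.

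At $(1,M)$, equality requires $r_y=z_y$ for all $y$, which is regularity. At $(M,1)$, it requires every $-z_y$ to be among the values $z_k$, so $z_{M+1-y}=-z_y$. The likelihood ratios $y^{M-1}Z_1/Z_M$ at $y$ and $M+1-y$ would then have product $1$. This makes $y(M+1-y)$ constant, which is false for $M\ge3$. The claim follows.

There are finitely many deterministic choices, and randomized encoders and decoders are mixtures of them. Hence $F\ge0$. Moreover, if both anchors have expected distortion at most $\eta$, the decoder is within $O(\eta)$ of a regular one.

Now take $x=0$, let each link $w$ send $w-1$, and let every other meaning $w$ send $w$. All expected distortions are zero. Therefore $\min F=0$ and $L=F$.

**Step 2: Upper bound.** Put $\sigma=T^{-1/(2+2\rho)}$ and let $T$ be large. Then

$$\sigma^\rho=\frac1{\sigma\sqrt T}=T^{-\alpha}.$$

The linear forms $X_1,\dots,X_{b+1}$ are independent, again by the Vandermonde determinant. We can thus choose $x\in[-1,1]^M$ with

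$$X_i=\sigma^{1+(i-1)/a}\qquad(1\le i\le b+1).$$

Let a link $w$ in block $i$ send $w$ with probability $t_w=\sigma^{1/a_i}/(4M+2)$, and send $w-1$ otherwise. Every other meaning $w$ sends $w$.

Since $t_wX_i\le X_{i+1}/2$, $t_w\le1/2$ and $Z_w\ge Z_{w-1}$, each link has nonpositive expected distortion. Heads and anchors have distortion zero, and the terminal has distortion $\sigma^\rho/Z_2$. Hence $L(U)\le\sigma^\rho$.

The matrix $U$ is block diagonal. Each nontrivial block is triangular, with entries in $[0,1]$ and determinant $\prod t_w\asymp\sigma$. Cramer's rule gives $\sigma_{\min}(CU)\gtrsim\sigma$. By (1), or by (2) and Theorem 1, we obtain $G_T(U)\lesssim1/(\sigma\sqrt T)$. Thus $\Pi_T\lesssim T^{-\alpha}$.

**Step 3: Every good encoder has a weak block.** Let $U$ be any encoder with $L(U)\le\sigma^\rho$. By Step 1, some regular decoder gives every meaning expected distortion at most $O(\sigma^\rho)$.

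The terminal's distortion is an average of $X_{b+1}/Z_2$ and numbers that are at least $1$. For large $T$, this forces $X_{b+1}\le\kappa\sigma^\rho$, where $\kappa\ge1$ depends only on the system.

Put $\tau_j=\kappa\sigma^{1+(j-1)/a}$, and let $i\in\{0,\dots,b\}$ be the least index with $X_{i+1}\le\tau_{i+1}$. Then

$$X_i\gtrsim\tau_{i+1}\,\sigma^{-1/a_i}.$$

This follows from minimality if $i\ge1$, and from $X_0\ge1$ if $i=0$.

For a link $w$ in block $i$, write $t_w=u(w|w)$, and let $\beta_w$ be its probability of sending a message outside $\{w-1,w\}$. By (4),

$$\frac{t_wX_i}{Z_w}+\beta_w\le O(\sigma^\rho)+\frac{\tau_{i+1}}{Z_{w-1}}\lesssim\tau_{i+1}.$$

Consequently $t_w\lesssim\sigma^{1/a_i}$ and $\beta_w\lesssim\sigma$. The head $n$ of this block sends a message other than $n$ with probability $O(\sigma^\rho)$. In terms of the standard basis, the columns of the block are therefore

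$$Ue_n=e_n+O(\sigma),\qquad Ue_w=(1-t_w)e_{w-1}+t_we_w+O(\sigma).$$

**Step 4: Lower bound.** Define a vector $v$ supported on this block by $t_n=v_n=1$ and

$$v_w=-\frac{t_{w-1}v_{w-1}}{1-t_w}\qquad(n<w\le n+a_i).$$

The main terms of $Uv$ cancel except in the last coordinate. Hence

$$\|Uv\|\lesssim\sigma+\prod_{w=n+1}^{n+a_i}\frac{t_w}{1-t_w}\lesssim\sigma,\qquad v=e_n-e_{n+1}+O(\sigma^{1/a}).$$

Normalize the positive and negative parts of $v$ to priors $p$ and $p'$. The masses of these parts tend to $1$ and differ by $\mathbf 1^{\mathsf T}v=\mathbf 1^{\mathsf T}Uv=O(\sigma)$. Thus $\|U(p-p')\|\lesssim\sigma$, and $H_U(p,p')\lesssim\sigma$ because $C$ is positive.

As $\sigma\to0$, we have $p\to e_n$ and $p'\to e_{n+1}$, while columns $n$ and $n+1$ of $U$ both tend to $e_n$. By Lipschitz continuity, uniformly over the encoders considered,

$$2J_U(p,p')=\min_r[d(n,r)+d(n+1,r)]-\min_rd(n,r)-\min_rd(n+1,r)+o(1).$$

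The constant on the right is positive, because $\star$ is the unique best reconstruction for $n$ and is not best for $n+1$. There are finitely many blocks, so Theorem 1 gives

$$G_T(U)\gtrsim\frac1{1+\sigma\sqrt T}\asymp T^{-\alpha}.$$

Every remaining encoder has $L(U)>\sigma^\rho=T^{-\alpha}$. ∎

## Appendix D: Proof of Theorem 5

Let $h_w=d(w,0)-d(w,1)$ and $\Lambda=\operatorname{diag}(h)$. The numbers $h_w$ are distinct. From $\min(x,x')=(x+x'-|x-x'|)/2$, we obtain

$$4J_U(p,p')=\|A\Lambda p\|_1+\|A\Lambda p'\|_1-\|A\Lambda(p+p')\|_1\le\|A\Lambda(p-p')\|_1.\tag{5}$$

**Immediate loss.** Put $S=\sum_{w\ge2}h_w\in(1,N)$. Consider a deterministic decoder that maps $m$ outputs to $0$. With its best encoder, $N$ times its distortion at the uniform prior is $1$ if $m=0$, is $S$ if $m=M$, and is $\xi(M-m+mS)/M$ otherwise. The minimum occurs at $m=1$ and is less than $1$.

Thus $L(U)=0$ whenever meaning $1$ always sends one message that all other meanings avoid. If $A$ has rank one, its columns coincide and the distortion is $1/N$, so $L(U)$ equals a positive constant. By compactness, $\sigma_2(A)\gtrsim1$ whenever $L(U)$ is at most half this constant.

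**Upper bound.** Number the messages $0,\dots,M-1$, and let $0<\epsilon\le1/2$. Meaning $1$ sends $M-1$. A meaning $w\ge2$ sends $j\in\{1,\dots,M-2\}$ with probability $(\epsilon h_w)^j$, and otherwise sends $0$. Then $L(U)=0$.

For $v\in\mathbb R^N$, put $\mu_j=\sum_{w\ge2}v_wh_w^j$. We have $(Uv)_j=\epsilon^j\mu_j$ for $1\le j\le M-2$, and $(Uv)_{M-1}=v_1$. Therefore

$$\|U\Lambda v\|_1\le|v_1|+2\sum_{j=0}^{M-2}\epsilon^j|\mu_{j+1}|\lesssim\frac{\|Uv\|}\epsilon+\epsilon^{M-2}\|v\|.$$

Since $C$ is invertible, (2) and (5) give

$$\Gamma_T(U)\lesssim\frac1{\epsilon\sqrt T}+\epsilon^{M-2}.$$

Take $\epsilon=T^{-1/(2M-2)}$ and apply Theorem 1.

**Lower bound.** Fix any encoder and write $\Gamma=\Gamma_T(U)$. We first show that every unit vector $v$ satisfies

$$\|A\Lambda v\|\lesssim\Gamma\,(1+\sqrt T\|Av\|).\tag{6}$$

Fix an output $y$. The entries of $A$ are at least $\xi/M$, and $h$ takes both signs. Hence there is a prior $p$ with $(A\Lambda p)_y=0$ whose entries are at least a constant $\kappa>0$ depending only on the system.

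Normalize $p\pm\kappa v/2$ to priors $p^\pm$. The normalizing factors are $1\pm\kappa\mathbf 1^{\mathsf T}Av/2\in[1/2,3/2]$, so $H_U(p^-,p^+)\lesssim\|Av\|$. The numbers $(A\Lambda p^\pm)_y$ have opposite signs and magnitudes of order $|(A\Lambda v)_y|$. Each output contributes nonnegatively to the identity in (5), so $J_U(p^-,p^+)\gtrsim|(A\Lambda v)_y|$. This proves (6).

Next, for every nonzero orthogonal projection $P$ and every column-stochastic $A$,

$$\|(I-P)\Lambda P\|+\|AP\|\ge\kappa'>0.\tag{7}$$

Indeed, if the first term vanishes, the range of $P$ is invariant under $\Lambda$. It then contains a standard basis vector, which $A$ cannot annihilate. The sum is therefore always positive, and compactness gives (7).

Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $A$, padded with zeros so that $\sigma_{M+1}=0$. For $j\le M$, let $P$ project onto the right singular vectors numbered $j+1,\dots,N$. Then $\|AP\|=\sigma_{j+1}$, and (6) and (7) give

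$$\sigma_j(\kappa'-\sigma_{j+1})\le\sigma_j\|(I-P)\Lambda P\|\le\|A\Lambda P\|\lesssim\Gamma(1+\sqrt T\sigma_{j+1}).$$

Since $\sigma_j\le\sqrt N$, we obtain $\sigma_j\lesssim\Gamma+(1+\Gamma\sqrt T)\sigma_{j+1}$. Downward induction yields

$$\sigma_j\lesssim\Gamma\,(1+\Gamma\sqrt T)^{M-j}.\tag{8}$$

Either $L(U)\gtrsim1$ or $\sigma_2\gtrsim1$. In the latter case, (8) with $j=2$ forces $\Gamma\gtrsim T^{-(M-2)/(2M-2)}$. Theorem 1 now gives the lower bound.

Finally, encoders of optimal order have $\Gamma=O(T^{-(M-2)/(2M-2)})$. Substituting this into (8) gives the stated bounds on their singular values. ∎
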